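# The Energy of Polynomial Size Threshold Circuits with Boolean Inputs Can Be Reduced by Any Constant Factor, Down to Two

Claude

*Autonomous unpublished manuscript*

**The energy of a threshold circuit is the number of its gates that fire during a computation. Energy 2 is known to be exponentially more economical in circuit size than energy 1, which suggests that every further spike might bring a similar gain. We prove that it does not, provided that the inputs are Boolean and the depth is unrestricted. For every $k$, a circuit with $n$ inputs, $s$ gates, and arbitrary real weights can be simulated with $(n+s)^{O(k)}$ gates so that a computation with $e$ spikes becomes one with at most $\lceil e/k\rceil+1$ spikes. In particular, polynomial size circuits of any constant energy are no more powerful than polynomial size circuits of energy 2. The exponent $O(k)$ is optimal up to a constant factor. This determines the energy hierarchy for polynomial size between energy 2 and energy $O(n/\log n)$: one class is contained in another exactly if its energy bound is at most a constant multiple of the other bound.**

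**The same method turns every circuit with Boolean inputs and $2^H$ states into a circuit of energy 2 and size $n^{O(H)}$. Logarithmic entropy was known to permit logarithmic energy, and we find that it permits energy 2 at quasipolynomial size. For inputs of unbounded resolution we prove the opposite: there the hierarchy is strict at every level.**

## 1 Introduction

A cortical neuron pays far more for an action potential than for remaining silent (Lennie, 2003). A nervous system may therefore do well to keep many neurons and use few of them at a time. Uchizawa, Douglas, and Maass (2006) made this idea accessible to complexity theory by charging a threshold circuit one unit of energy for every gate that outputs 1. They also defined the entropy of a circuit, which in its worst-case form is the logarithm of the number of firing patterns. Their main theorem says that entropy $H=O(\log n)$ permits energy $H+1$ at polynomial size. They asked for a study of the complexity classes that these measures define.

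The first question about these classes is what a spike is worth. Can silent gates make up for a smaller spike budget, or does every additional spike give access to new functions? At the lowest level a spike is worth a great deal: Maniwa, Oki, Suzuki, Uchizawa, and Zhou (2018) proved an exponential gap in size between energy 1 and energy 2. Trade-offs between size and energy are known for symmetric functions (Uchizawa, Takimoto, & Nishizeki, 2011). Exponential lower bounds are known when depth and energy are both small (Uchizawa & Takimoto, 2008; Uchizawa, 2020; Uchizawa & Abe, 2023). A circuit of small energy can also be converted into one of small depth (Uchizawa, Nishizeki, & Takimoto, 2010). But to our knowledge there has been no general method that saves even one spike at polynomial cost. The difficulty is that a gate that announces the firing of two other gates would have to recognize an intersection of two halfspaces.

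The closest earlier results concern decision trees. A circuit of constant energy gives a threshold decision tree of constant rank. By a theorem of Blum (1992), such a tree is a decision list whose tests are conjunctions of a constant number of threshold functions. Dahiya, Vignesh, Mahajan, and Sreenivasaiah (2024) replaced these conjunctions by linear equations. Lists of equations are, however, exponentially more succinct than lists of threshold functions (Chattopadhyay, Mahajan, Mande, & Saurabh, 2020), and it is the latter that yield circuits of energy 2.

In section 3 we show that threshold functions suffice. We take the Boolean cube apart in such an order that each piece, when its turn comes, is a face of what remains. On a face, a conjunction can be tested by a single gate. This allows us to merge any $k$ consecutive spikes into one (theorem 1) and to reduce the energy far below the entropy (theorem 2). In section 4 we determine which energy classes coincide (theorem 3) and show that some restriction on the inputs is necessary (theorem 4). Section 5 describes the price of the construction and some open problems.

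Two earlier ideas enter the proof. The first is to exhaust a halfspace by parallel hyperplanes and treat each hyperplane as a face. It comes from the theory of cutting planes proofs (Dadush & Tiwari, 2020; Fleming et al., 2021), and a related scan through all values of a linear form appears in DiCicco, Podolskii, and Reichman (2025). The cost of such a scan grows with the magnitude of the weights, which may be exponential. The second is the truncation of weights with which Hansen and Podolskii (2010) wrote a threshold function as a disjoint union of polynomially many equations. Lemma 2 arranges such equations as successive faces, so that no assumption on the weights is needed.

## 2 Definitions

A *threshold function* has the form $[u(X)\ge 0]$, where $u$ is an affine function with real coefficients and the brackets denote the truth value, 0 or 1. A *threshold circuit* $C$ is a sequence of gates $g_1,\dots,g_s$, each of which is a threshold function of the input $X$ and of the outputs of earlier gates. The last gate gives the output, and $size(C)=s$. Inputs range over $\{0,1\}^n$ with $n\ge2$ unless another finite domain is named. Logarithms have base 2.

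A gate *fires* if it outputs 1. We write $e_C(X)$ for the number of gates that fire on $X$, including the output gate. For a distribution $Q$ of inputs, we set

$$EC_{\max}(C)=\max_X e_C(X),\qquad EC_Q(C)=E_{X\sim Q}[e_C(X)].$$

The *energy* of $C$ is $EC_{\max}(C)$. The *state* of $C$ on $X$ is the vector of all gate outputs. The logarithm of the number of states that occur is $H_{\max}(C)$, and the Shannon entropy of the state under $Q$ is $H_Q(C)$.

A *threshold decision tree* $T$ is a binary tree whose inner nodes test threshold functions of $X$. The computation moves right on outcome 1 and left on outcome 0, and it outputs the label of the leaf that it reaches. We write $c_T(X)$ for the number of right moves on input $X$. The *cost* of $T$ is the largest number of right edges on a path from the root to a leaf. Its *depth* is the largest number of tests on such a path.

A *threshold decision list* is a sequence of labeled threshold functions, the last of which is constantly 1. Its output is the label of the first function that has value 1.

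Every threshold function on $\{0,1\}^n$ can be written as $[w\cdot X\ge t]$ with integers $w_i,t$ of absolute value less than $2^{b(n)}$, where $b(n)=O(n\log n)$ is an integer (Muroga, Toda, & Takasu, 1961). We put

$$N(n)=n\,(b(n)+1)=O(n^2\log n).$$

## 3 Construction of Threshold Circuits with Fewer Spikes

**Theorem 1.** *Let $C$ be a threshold circuit of size $s$, with any depth and any real weights, that computes $f:\{0,1\}^n\to\{0,1\}$. For every integer $k\ge1$, the function $f$ is also computed by a threshold circuit $C'$ with*

$$size(C')\le s\,\bigl((s+1)\,N(n+s)\bigr)^k+1=(n+s)^{O(k)}$$

*such that on every input $X\in\{0,1\}^n$,*

$$e_{C'}(X)\le\lceil e_C(X)/k\rceil+1. \tag{3.1}$$

**Theorem 2.** *Let $C$ be any threshold circuit that computes $f:\{0,1\}^n\to\{0,1\}$, and let $H=H_{\max}(C)$. For every integer $k\ge1$, the function $f$ is also computed by a threshold circuit $C'$ with*

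$$size(C')\le 2^{H+1}N(n)^k\qquad\text{and}\qquad EC_{\max}(C')\le\lceil H/k\rceil+1. \tag{3.2}$$

*For every distribution $Q$, there is a circuit $C''$ for $f$ with the same bound on its size and with $EC_Q(C'')\le H_Q(C)/(2k)+2$.*

**Remark 1.** Theorem 1 makes no assumption on the entropy. Since equation 3.1 holds for each input, one circuit $C'$ achieves $EC_Q(C')\le EC_Q(C)/k+2$ for all $Q$ at once. Any $k\ge EC_{\max}(C)$ gives energy at most 2.

**Remark 2.** Suppose that $H=O(\log n)$. The case $k=1$ of theorem 2 is the main theorem of Uchizawa et al. (2006). A large constant $k$ gives polynomial size and energy at most $\varepsilon\log n+2$, for any fixed $\varepsilon>0$. The choice $k=\lceil H\rceil$ gives energy at most 2 and size $n^{O(\log n)}$.

**Proof of Theorems 1 and 2.** Lemma 1 recalls the passage from circuits to trees. Lemma 2 removes a halfspace from the cube in $N(n)$ slices, each of which is a face of the points still present. Lemma 3 confines a test to such a face. Together they convert a tree into a list (lemma 4), and a list can be evaluated with one spike (lemma 5). We then apply lemma 5 to the parts of a computation that contain $k$ spikes each.

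**Lemma 1** (from the proofs of lemmas 1 to 3 and 6 in Uchizawa et al., 2006). *Let $C$ compute $f$ on a finite domain. Each of the following properties is achieved by some threshold decision tree $T$ for $f$ with at most $2^{H_{\max}(C)}$ leaves and depth at most $size(C)$:*

*(a) the cost of $T$ is at most $EC_{\max}(C)$;*

*(b) the cost of $T$ is at most $H_{\max}(C)$;*

*(c) $E_{X\sim Q}[c_T(X)]\le H_Q(C)/2$, for a given distribution $Q$.*

**Proof.** Test the gates in order, substituting the outcomes already obtained, and omit every test that has only one possible outcome at its node. The leaves then correspond to the states of $C$, and every right edge corresponds to a firing gate. This gives (a).

On a finite domain, the negation of a threshold function is a threshold function, so the two subtrees of any node may be exchanged. For (b), put the subtree with fewer leaves on the right. For (c), put the less probable subtree on the right. The claim then follows from the chain rule for entropy, because a bit that equals 1 with probability $p\le1/2$ has entropy at least $2p$. ∎

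**Lemma 2.** *Let $h$ be a threshold function on $\{0,1\}^n$, and let $N=N(n)$. There are affine functions $p_1,\dots,p_N$ with integer coefficients such that the sets*

$$R_0=\{0,1\}^n,\qquad R_i=\{X\in R_{i-1}:p_i(X)\ne0\}$$

*have the following properties:*

*(a) $p_i\le0$ on $R_{i-1}$, for every $i$;*

*(b) $R_N=h^{-1}(0)$.*

**Proof.** Let $b=b(n)$, and write $h(X)=[w\cdot X\ge t]$ with integers of absolute value less than $2^b$. For $j=0,\dots,b$, define

$$q_j(X)=\sum_{i=1}^n\left\lfloor \frac{w_i}{2^j}\right\rfloor x_i-\left\lceil \frac{t}{2^j}\right\rceil .$$

Since all $x_i\ge0$, we have $2^jq_j(X)\le w\cdot X-t=q_0(X)$. Hence

$$q_j(X)\ge0\ \text{ implies }\ h(X)=1. \tag{3.3}$$

For every real $a$, we have $\lfloor 2a\rfloor\le2\lfloor a\rfloor+1$ and $\lceil 2a\rceil\ge2\lceil a\rceil-1$. Therefore $q_j\le2q_{j+1}+n+1$ on the cube, and

$$q_{j+1}(X)\le-1\ \text{ implies }\ q_j(X)\le n-1. \tag{3.4}$$

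Finally, $\lfloor w_i/2^b\rfloor\le0$ and $\lceil t/2^b\rceil\ge0$, so $q_b\le0$ on the whole cube.

We take as $p_1,\dots,p_N$ the functions $q_j-c$. Here $j$ runs from $b$ down to 0, and for each $j$ the number $c$ runs from $n-1$ down to 0.

Property (a) says that all remaining points satisfy $q_j\le c$ when the pair $(j,c)$ is reached. This holds for the first pair. If it holds for $(j,c)$, then the points that survive this step satisfy $q_j\le c-1$, because $q_j$ has integer values. For $c>0$, this is the claim for the next pair. For $c=0$ and $j>0$, the claim for the next pair $(j-1,n-1)$ follows from equation 3.4.

Every removed point has $q_j=c\ge0$ for some pair $(j,c)$, so it satisfies $h=1$ by equation 3.3. Every point that survives the last step has $q_0\le-1$, so it satisfies $h=0$. This proves (b). ∎

**Lemma 3.** *Let $R$ be a finite set of real vectors, and let $p$ be an affine function whose values on $R$ are integers at most 0. For every threshold function $h$, there is a threshold function $h^p$ that agrees on $R$ with $h\wedge[p=0]$.*

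**Proof.** If $h=[u\ge0]$, take $h^p=[u+Kp\ge0]$ with $K>\max_R|u|$. Where $p=0$ this equals $h$, and where $p\le-1$ it equals 0. ∎

**Lemma 4.** *Let $T$ be a threshold decision tree on $\{0,1\}^n$, and let $c(y)$ be the number of right edges on the path to a leaf $y$. There is a threshold decision list of length*

$$\sum_{\text{leaves } y}N(n)^{c(y)}$$

*that outputs, for every $X\in\{0,1\}^n$, the leaf reached by $X$. The leftmost leaf labels the last entry of the list and no other entry.*

**Proof.** We use induction on $T$. For a single leaf, the list consists of the constant test 1.

Otherwise, let $h$ be the test at the root, and let $\Lambda_0$ and $\Lambda_1$ be the lists for the left and the right subtree, each regarded as a tree on the whole cube. Take $p_i$ and $R_i$ from lemma 2. By property (a) of that lemma, we can apply lemma 3 with $R=R_{i-1}$ and $p=p_i$. Let $\Lambda_1^i$ be obtained from $\Lambda_1$ by replacing every test $g$, including the final constant test, with $g^{p_i}$. The labels are kept. The list for $T$ is the concatenation

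$$\Lambda_1^1,\ \Lambda_1^2,\ \dots,\ \Lambda_1^N,\ \Lambda_0 .$$

We claim that the inputs that reach $\Lambda_1^i$ are exactly those in $R_{i-1}$. This is clear for $i=1$. Let $X\in R_{i-1}$. If $p_i(X)\ne0$, then all tests of $\Lambda_1^i$ have value 0, and $X$ passes on. If $p_i(X)=0$, then $\Lambda_1^i$ behaves on $X$ like $\Lambda_1$, whose last test is 1, so the evaluation stops within $\Lambda_1^i$. This proves the claim.

An input that stops in some $\Lambda_1^i$ lies outside $R_N$. It therefore satisfies $h(X)=1$, and it correctly receives the output of $\Lambda_1$. The inputs that reach $\Lambda_0$ are those in $R_N=h^{-1}(0)$.

The length of the list is $N|\Lambda_1|+|\Lambda_0|$, as required. The assertion about the leftmost leaf is inherited from $\Lambda_0$. ∎

**Lemma 5.** *Let $T$ be a threshold decision tree on $\{0,1\}^n$ with $L$ leaves and cost at most $k$. There is a sequence of at most $L\,N(n)^k$ threshold gates, each labeled by a leaf of $T$, with the following behavior on inputs $X\in\{0,1\}^n$ and $z\in\{0,1\}$. If $z=0$, or if $X$ reaches the leftmost leaf, then no gate fires. Otherwise exactly one gate fires, and its label is the leaf reached by $X$.*

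**Proof.** Let $h_1,\dots,h_r$ be the tests of the list from lemma 4. For $a=1,\dots,r-1$, define

$$u_a=h_a(X)\wedge[\,z-1-u_1-\dots-u_{a-1}=0\,],$$

and give $u_a$ the label of $h_a$. The affine function in brackets has integer values at most 0 on all Boolean arguments, so $u_a$ is a threshold gate by lemma 3. It fires exactly if $z=1$ and $h_a$ is the first test with value 1. ∎

We call these gates the *selector* for $T$, and $z$ its *enabling input*.

We can now prove theorem 1. Write the gates of $C$ as

$$g_i=\Bigl[\ell_i(X)+\sum_{j<i}w_{ij}g_j\ge0\Bigr]$$

with affine functions $\ell_i$. Introduce Boolean variables $Y=(y_1,\dots,y_s)$, which will mark the spikes of $C$ that have already been found. For $S\subseteq\{1,\dots,i-1\}$, let

$$h_{i,S}(X,Y)=[y_i=0]\wedge\Bigl[\ell_i(X)+\sum_{j<i}w_{ij}y_j+\sum_{j\in S}w_{ij}\ge0\Bigr].$$

By lemma 3 with $p=-y_i$, this is a threshold function on $\{0,1\}^{n+s}$.

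Let $T$ be the tree that starts with $S=\emptyset$, tests $h_{i,S}$ for $i=1,2,\dots$, and adds $i$ to $S$ whenever the outcome is 1. It stops as soon as $|S|=k$, or after the test for $i=s$. Its leaves correspond to the sets $S$ with at most $k$ elements, and its leftmost leaf corresponds to $\emptyset$. Thus $T$ has at most $(s+1)^k$ leaves and cost at most $k$.

Fix $X$, and let $i_1<\dots<i_e$ be the indices of the gates of $C$ that fire. Suppose that $Y$ is the indicator vector of $\{i_1,\dots,i_a\}$, where $0\le a\le e$. Then $T$ reaches the leaf

$$S=\{i_{a+1},\dots,i_{\min(a+k,e)}\}. \tag{3.5}$$

To see this, assume inductively that when index $i$ is tested, $S$ consists of the indices $j<i$ with $g_j(X)=1$ and $y_j=0$. Then $y_j+[j\in S]=g_j(X)$ for all $j<i$. So the test has value 1 exactly if $g_i(X)=1$ and $y_i=0$, which continues the induction.

The circuit $C'$ has $\lceil s/k\rceil$ stages. Stage $t$ is a copy of the selector for $T$ with $z=1$. In this copy, $y_j$ is replaced by the sum of the outputs of all gates in earlier stages whose label contains $j$. The substitution is linear, so all gates remain threshold gates.

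By equation 3.5 and induction on $t$, the vector supplied to stage $t$ is the indicator vector of the first $\min((t-1)k,e)$ firing gates of $C$. In particular, it is Boolean, and lemma 5 applies. Hence one gate of stage $t$ fires if $(t-1)k<e$, and none fires otherwise. Altogether, $\lceil e/k\rceil$ of these gates fire, and their labels partition $\{i_1,\dots,i_e\}$.

The output gate of $C'$ is the OR of all gates whose label contains $s$. It computes $g_s(X)=f(X)$ and contributes at most one more spike. The size bound follows from lemma 5. This proves theorem 1.

For theorem 2 we cut a tree into pieces, which avoids any dependence on the size of $C$.

**Lemma 6.** *Let $T$ be a threshold decision tree with $L$ leaves that computes $f:\{0,1\}^n\to\{0,1\}$. For every integer $k\ge1$, there is a circuit $C'$ for $f$ with $size(C')\le2L\,N(n)^k$ and $e_{C'}(X)\le\lceil c_T(X)/k\rceil+1$ for all $X$.*

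**Proof.** The case $L=1$ is trivial. Call an inner node a *start* if it is the root, or if the path to it ends in a right edge and contains a multiple of $k$ right edges. For a start $v$, let $T_v$ be the subtree at $v$, with every path cut off directly after its $k$th right edge, if it has one. Every leaf of $T_v$ is a start or a leaf of $T$. Each node of $T$ other than the root is a leaf of at most one $T_v$, so these trees have at most $2L-2$ leaves in total.

We build the selectors for the trees $T_v$, from the root downward. The selector at the root is always enabled. For any other start $v$, the enabling input is the sum of the outputs of the gates labeled $v$. These gates belong to one selector, so the sum is 0 or 1.

By lemma 5, the enabled selectors are those of the starts on the path of $X$. In each of them one gate fires, unless the path takes only left edges from that start onward. Every piece of the path except the last contains exactly $k$ right edges. Hence $\lceil c_T(X)/k\rceil$ gates fire.

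Let $\beta(v)\in\{0,1\}$ be the label of the leftmost leaf in the subtree of $T$ at $v$. A gate with label $y$ in the selector for $T_v$ is connected to the output gate with weight $\beta(y)-\beta(v)$. The weighted sum telescopes to $\beta(y^*)-\beta(\text{root})$, where $y^*$ is the label of the last firing gate, or the root if none fires. The path takes no right edge after $y^*$, so $\beta(y^*)=f(X)$. With the threshold $1-\beta(\text{root})$, the output gate computes $f$. ∎

Theorem 2 follows by applying lemma 6 to the trees of lemma 1(b) and 1(c). ∎

**Remark 3.** Suppose that the weights and thresholds of $C$ are integers of absolute value at most $W$. In the proof of theorem 1 we may then apply lemma 2 directly to the integer coefficients of $h_{i,S}$, with $b=O(\log(W(n+s)))$. Each of the resulting tests passes through lemma 3 at most $k+1$ times, and each pass multiplies the largest coefficient by a polynomial in $W(n+s)$. For constant $k$, polynomially bounded integer weights therefore remain polynomially bounded.

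**Remark 4.** Lemma 6 also applies to a feedforward network of $s$ rectified linear units with Boolean inputs and a threshold output. Once we know which of the earlier units are active, the input to the next unit is affine in $X$. If at most $e\ge1$ units are active on each input, we obtain a tree with at most $2(s+1)^e$ leaves and cost at most $e+1$. This gives an equivalent threshold circuit of energy at most 2 and size $(n+s)^{O(e)}$.

## 4 On the Computational Power of Additional Spikes

For an integer-valued function $e=e(n)$, let $\mathrm{ENERGY}(e)$ be the class of sequences of functions $f_n:\{0,1\}^n\to\{0,1\}$ that have polynomial size threshold circuits of energy at most $e(n)$. Depth and weights are unrestricted.

**Theorem 3.** *Let $e(n),e'(n)\ge2$, and assume that $e(n)=O(n/\log n)$. Then*

$$\mathrm{ENERGY}(e)\subseteq\mathrm{ENERGY}(e')\quad\text{if and only if}\quad e=O(e').$$

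*In particular, $\mathrm{ENERGY}(2)=\mathrm{ENERGY}(3)=\mathrm{ENERGY}(4)=\cdots$. Moreover, some sequence in $\mathrm{ENERGY}(e)$ requires size $n^{\Omega(k)}$ at energy $\lceil e/k\rceil+1$, for all $1\le k\le e$.*

The inclusion is the new part of this theorem. The lower bounds use the rectangle argument of Gröger and Turán (1991) and Turán and Vatan (1997), which we include for completeness. Let $IP_m(x,y)=\sum_{i=1}^m x_iy_i \bmod 2$.

**Lemma 7.** *Every threshold decision tree for $IP_m$ has at least $2^{m/2}$ leaves.*

**Proof.** Let $a\ge0$ be an integer. We claim that if a tree has $L$ leaves and $A,B\subseteq\{0,1\}^m$ have $La+1$ elements each, then all inputs in some subrectangle of $A\times B$ with sides $a+1$ reach the same leaf.

This is trivial for $L=1$. Otherwise, let the root test be $[\alpha(x)+\gamma(y)\ge0]$, and let the left and right subtrees have $L_0$ and $L_1$ leaves. Sort $A$ by decreasing $\alpha$ and $B$ by decreasing $\gamma$, and consider the elements in position $L_1a+1$ of the two orders. If this pair goes right, then so do all pairs formed from the first $L_1a+1$ elements. If it goes left, then so do all pairs formed from the last $L_0a+1$ elements. The claim follows by induction.

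With $a=\lceil2^m/L\rceil-1$, we obtain a rectangle with sides at least $2^m/L$ on which $IP_m$ is constant. The matrix $((-1)^{IP_m(x,y)})$ has orthogonal rows and operator norm $2^{m/2}$, so such a rectangle has at most $2^m$ elements. Hence $L\ge2^{m/2}$. ∎

**Proof of Theorem 3.** Suppose that $e=O(e')$. Since $e'\ge2$, there is a constant integer $k$ with $e\le k(e'-1)$ for all $n$. Theorem 1 gives the inclusion.

For the other assertions, let $f_n$ be $IP_m$ on $2m$ of the $n$ variables, where

$$m=\min\bigl(\lfloor n/2\rfloor,\ (e-1)\lceil\log n\rceil\bigr)=\Omega(e\log n).$$

Divide the $m$ pairs of variables into at most $e-1$ blocks of at most $\lceil\log n\rceil$ pairs. For each block, each assignment to it, and each $c\in\{0,1\}$, use a gate that fires if the block has this assignment and the preceding blocks contribute parity $c$. Exactly one gate of each block fires. The running parity is therefore a sum of outputs of gates of the preceding block, and all these gates are threshold gates. An OR gate produces the output. The circuit has size $O(n^3)$ and energy at most $e$.

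A circuit for $f_n$ of size $s$ and energy at most $e'$ has at most $(s+1)^{e'}$ states. Lemmas 1 and 7 give

$$e'\log(s+1)\ge m/2=\Omega(e\log n).$$

For polynomial $s$, this forces $e=O(e')$. For $e'=\lceil e/k\rceil+1\le3e/k$, it forces $s=n^{\Omega(k)}$. ∎

The construction also ties the entropy of a function to its size at energy 2. Let $H(f)$ be the least value of $H_{\max}(C)$ over all circuits for $f$, and let $s_2(f)$ be the least size of a circuit for $f$ with energy at most 2.

**Corollary 1.** *For every nonconstant $f:\{0,1\}^n\to\{0,1\}$,*

$$H(f)/2\ \le\ \log(s_2(f)+1)\ \le\ O(H(f)\log n).$$

*If $f$ has a circuit of size $s$ and energy $e$, then $s_2(f)\le2\bigl((s+1)N(n)\bigr)^e$.*

**Proof.** A circuit of size $s$ and energy $e$ has at most $(s+1)^e$ states, which gives the first inequality. The second is theorem 2 with $k=\lceil H(f)\rceil$, where $H(f)\ge1$ because $f$ is nonconstant. The last assertion follows from lemma 1(a) and lemma 6 with $k=e$. ∎

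Thus the product of the energy and $\log(n+size)$ is minimized, up to a constant factor and for every Boolean function, at energy 2.

Uchizawa et al. (2006) noted that their construction works on every finite subset of $\mathbb R^n$. Ours uses the cube in equation 3.4, and it cannot be extended to arbitrary finite domains.

**Theorem 4.** *For $d\ge2$, let $f:\{-M,\dots,M\}^d\to\{0,1\}$ be the parity of the number of positive coordinates. Then $f$ has a threshold circuit of size $2d+1$, energy at most $d$, and $H_{\max}\le d$. Every threshold circuit for $f$ of energy less than $d$ has size greater than $M^{1/d}/4$.*

**Proof.** For $i<d$ and $c\in\{0,1\}$, let the gate $u_i^c$ fire if $x_i\ge1$ and $\pi_{i-1}=c$. Here $\pi_i=\sum_{j\le i}(u_j^0-u_j^1)$ is the running parity. Put $\pi^*=(d-1)\bmod2$, and let the gate $v^c$ fire if $\pi_{d-1}\ne\pi^*$ and $[x_d\ge1]=c$. All these are threshold gates by lemma 3.

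The output gate computes $\pi^*\oplus[x_d\ge1]$, unless a large weight from $v^0$ or $v^1$ forces the opposite value. This is $f(X)$. If $v^0$ or $v^1$ fires, then at most $d-2$ of the gates $u_i^c$ fire. So the energy is at most $d$. The state depends only on the set of positive coordinates, so $H_{\max}\le d$.

For the lower bound, by lemma 1(a) it suffices to prove the following claim and apply it with $R=M$.

*Let $s\ge1$ and $R\ge(4s)^d$. A threshold decision tree of depth at most $s$ that computes $f$ or $1-f$ on all $X\in\mathbb Z^d$ with $\|X\|_1<R$ has cost at least $d$.*

We use induction on $d$. The case $d=0$ is trivial, so let $d\ge1$. Remove all tests with weight vector 0. Write the tests on the leftmost path as $[w^t\cdot X\ge\theta_t]$ with $\|w^t\|_\infty=1$. Every $X$ with $\|X\|_1<\theta_t$ goes left at test $t$. Put

$$\rho_t=\max\bigl(1,\min(R,\theta_1,\dots,\theta_t)\bigr).$$

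Then $\rho_0=R$. The last value of $\rho_t$ is 1, since otherwise the inputs $0$ and $(1,0,\dots,0)$ would reach the same leaf. Hence for some $t$,

$$\rho_{t-1}-\rho_t\ge(R-1)/s\ge3R',\qquad\text{where } R'=R/(4s)\ge1.$$

In particular, $\theta_t\le\rho_t$ and $\rho_{t-1}=\min(R,\theta_1,\dots,\theta_{t-1})$. Choose an integer $a$ with $\rho_t+R'\le a\le\rho_{t-1}-R'$, and a coordinate $i$ with $|w_i^t|=1$.

Consider the integer points with $x_i=a\,w_i^t$ whose other coordinates have $\ell_1$ norm less than $R'$. They satisfy $\|X\|_1<\rho_{t-1}$, so they go left at the first $t-1$ tests. They also satisfy $w^t\cdot X>a-R'\ge\theta_t$, so they go right at test $t$.

With $x_i$ fixed in this way, the right subtree satisfies the hypothesis of the claim for $d-1$ and $R'\ge(4s)^{d-1}$. Its cost is at least $d-1$, so the whole tree has cost at least $d$. ∎

## 5 Discussion

For polynomial size circuits with Boolean inputs, only the order of growth of a spike budget matters once two spikes are allowed. The exponential gap between energy 1 and energy 2 does not recur at any higher level. The circuits of energy 2 that we obtain have a simple form. A population of perceptrons reads the input in a fixed order of priority, the first one to fire silences the rest, and its identity determines the output. Any computation with constantly many spikes can be brought into this form at polynomial cost.

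The saving has a price. Our circuits may have depth comparable to their size. Some loss of speed is unavoidable, since parity has logarithmic entropy but needs exponential size when depth and energy are both constant (Uchizawa, 2020). The construction also relies on exact weights and discrete inputs, and theorem 4 shows that additional spikes keep their value when the inputs are finely graded.

The main question that we leave open is whether the factor $N(n)^k$ in theorem 2 is necessary for Boolean inputs. Theorem 3 shows that the exponent in theorem 1 is optimal, but its hard functions have entropy $\Omega(e\log n)$, and so it does not settle this point. If the factor could be replaced by $2^{O(k)}n^{O(1)}$, then logarithmic entropy and energy 2 would define the same class at polynomial size. The parity of $\log n$ comparisons between long binary numbers is a natural candidate for a separation.

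It would also be useful to know the least depth at which spikes can be merged. Finally, lemma 2 replaces the magnitude of the weights by their number of bits, and it may be worth examining whether it can play the same role in the simulations of Fleming et al. (2021).

## References

Blum, A. (1992). Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42, 183–185.

Chattopadhyay, A., Mahajan, M., Mande, N., & Saurabh, N. (2020). Lower bounds for linear decision lists. *Chicago Journal of Theoretical Computer Science*. arXiv:1901.05911.

Dadush, D., & Tiwari, S. (2020). On the complexity of branching proofs. In *Proceedings of the 35th Computational Complexity Conference*.

Dahiya, Y., Vignesh, K., Mahajan, M., & Sreenivasaiah, K. (2024). Linear threshold functions in decision lists, decision trees, and depth-2 circuits. *Information Processing Letters*, 183, 106418.

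DiCicco, M., Podolskii, V., & Reichman, D. (2025). Nearest neighbor complexity and Boolean circuits. In *Proceedings of the 16th Innovations in Theoretical Computer Science Conference*. arXiv:2402.06740.

Fleming, N., Göös, M., Impagliazzo, R., Pitassi, T., Robere, R., Tan, L.-Y., & Wigderson, A. (2021). On the power and limitations of branch and cut. In *Proceedings of the 36th Computational Complexity Conference*.

Gröger, H. D., & Turán, G. (1991). On linear decision trees computing Boolean functions. *Lecture Notes in Computer Science*, 510, 707–718.

Hansen, K. A., & Podolskii, V. V. (2010). Exact threshold circuits. In *Proceedings of the 25th IEEE Conference on Computational Complexity* (pp. 270–279).

Lennie, P. (2003). The cost of cortical computation. *Current Biology*, 13, 493–497.

Maniwa, H., Oki, T., Suzuki, A., Uchizawa, K., & Zhou, X. (2018). Computational power of threshold circuits of energy at most two. *IEICE Transactions on Fundamentals*, E101-A, 1431–1439.

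Muroga, S., Toda, I., & Takasu, S. (1961). Theory of majority decision elements. *Journal of the Franklin Institute*, 271, 376–418.

Turán, G., & Vatan, F. (1997). Linear decision lists and partitioning algorithms for the construction of neural networks. In *Foundations of computational mathematics* (pp. 414–423). Berlin: Springer.

Uchizawa, K. (2020). Size, depth and energy of threshold circuits computing parity function. In *Proceedings of the 31st International Symposium on Algorithms and Computation* (pp. 54:1–54:13).

Uchizawa, K., & Abe, H. (2023). Exponential lower bounds for threshold circuits of sub-linear depth and energy. In *Proceedings of the 48th International Symposium on Mathematical Foundations of Computer Science*. arXiv:2107.00223.

Uchizawa, K., Douglas, R., & Maass, W. (2006). On the computational power of threshold circuits with sparse activity. *Neural Computation*, 18, 2994–3008.

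Uchizawa, K., Nishizeki, T., & Takimoto, E. (2010). Energy and depth of threshold circuits. *Theoretical Computer Science*, 411, 3938–3946.

Uchizawa, K., & Takimoto, E. (2008). Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. *Theoretical Computer Science*, 407, 474–487.

Uchizawa, K., Takimoto, E., & Nishizeki, T. (2011). Size-energy tradeoffs for unate circuits computing symmetric Boolean functions. *Theoretical Computer Science*, 412, 773–782.
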